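# Contraction Without Inheritance: Rigidity of Quadratic-Cost MPC and a Temperature Transition for Infinite-Sample MPPI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoon and Kim certify Model Predictive Path Integral (MPPI) control by assuming that the nominal MPC loop is globally contracting, then lowering the temperature until MPPI follows it. We ask whether such a loop exists for pendulum-like plants, and whether MPPI can contract when it does not. Our plants are linear systems with a matched nonlinear force that depends on a fully actuated output. Costs are quadratic, inputs are unconstrained, and the horizon exceeds the relative degree.

We first prove a rigidity theorem. Under a rank condition, a bounded force admits a continuous MPC feedback only if it is constant. For semi-implicit Euler mechanics with horizon at least three, a continuous MPC feedback requires an affine force, for any continuous nonnegative terminal cost. In particular, the global contraction assumption fails for Yoon and Kim's pendulum.

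We then study infinite-sample MPPI with a smooth periodic force, a zero-mean prior, and sampling covariance proportional to the temperature. At high temperature it is globally contracting whenever an explicit feedforward linear-quadratic loop contracts in a norm. At low temperature it has no uniformly bounded contraction metric, provided there is one input, the force is nonconstant, the drift is nonsingular, and the covariance-to-temperature ratio avoids a countable set. For weak single-peaked forces, a stable linear-quadratic loop and the shortest nontrivial horizon, we determine the critical temperature exactly. It does not vanish with the strength of the force.

## I. Introduction

MPPI [3] replaces the minimization in model predictive control (MPC) by an exponentially weighted average of sampled input sequences. As the temperature tends to zero, the infinite-sample average approaches the minimizer, if that is unique. Stability proofs for nonlinear plants have therefore treated MPPI as a perturbation of MPC [1], [5].

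The certificate of Yoon and Kim [1] assumes that the MPC closed loop is contracting on all of $\mathbb R^n$ in a uniformly bounded metric. They leave the existence of such a loop aside, and illustrate the result on a damped pendulum with quadratic cost.

### Problem Formulation

> *For a mechanical plant with quadratic cost, which loop is actually contracting: the MPC loop, or the MPPI loop that is meant to approximate it?*

For the plants studied here, the answer reverses the direction of inheritance. *Step 1:* the MPC feedback is not even continuous. *Step 2:* at high temperature, a periodic force averages out of the infinite-sample MPPI update, uniformly over the state space, and contraction can hold. *Step 3:* cooling destroys this contraction at a positive temperature.

### Relationship to [1]: Two Additional Difficulties

1. *Uniformity in the state.* The estimates in [1] hold on compact sets. In our setting even a tiny force changes the cost by an unbounded amount, because it is multiplied by the control effort. We handle this by conditioning on the predicted angles modulo $2\pi$.
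2. *Excluding every metric.* One large Jacobian does not rule out a state-dependent metric. We need arbitrarily long orbits along which expansion persists.

### Contributions

1. **Rigidity of MPC (Theorem 1).** A continuous optimal feedback forces the plant to be affine. This holds for bounded forces under a rank condition, and for all continuous forces under semi-implicit Euler integration with $N\ge3$.
2. **Contraction at high temperature (Theorem 2).** For periodic forces and covariance proportional to $\lambda$, the Jacobian of the infinite-sample loop is uniformly within $O(1/\lambda)$ of that of a feedforward linear-quadratic (LQ) loop.
3. **Expansion at low temperature (Theorem 3).** For one input and nonresonant parameters, the largest $k$-step volume expansion is at least $(\lambda_-/\lambda)^k$, with $\lambda_-$ explicit.
4. **The critical temperature (Theorem 4).** If, in addition, the LQ loop is stable, the force is weak and single-peaked, and the horizon exceeds the relative degree by one, the threshold is given by a joint spectral radius.

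### Paper Organization

Section II discusses earlier work, and Section III fixes the setting. Section IV contains the results and proofs. Section V describes their scope, Section VI applies them to the pendulum of [1], and Section VII concludes.

## II. Related Work

### A. Theoretical Analysis of MPPI

*Low-temperature approximation.* Homburger et al. [4] compute the order of the bias when temperature and covariance shrink together. We use their scaling in both directions. Fiedler and Borghi [7] study convergence of the MPPI iteration to a unique minimizer.

*Closed-loop stability.* Yoon and Kim treat linear [2] and nonlinear [1] plants. Lei, Nešić and Pu [5] prove semi-global practical recurrence without contraction, assuming bounded inputs, a unique minimizer and low temperature. Ito, Honda and Wasa [6] analyze the infinite-sample LQ loop, which depends on covariance and temperature only through their ratio. Their nonlinear result is local. Our transition occurs with that ratio held fixed, so LQ analysis cannot detect it.

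*Symmetry breaking.* Kappen [8] showed that noise can merge or separate the competing decisions of a path integral controller. That mechanism underlies our transition. We know of no earlier theorem deriving global closed-loop contraction, or its failure, from it.

### B. Regularity and Contraction of MPC

Contraction analysis is developed in [9]. Shima et al. [10] give sufficient conditions for contraction of regularized MPC. Westenbroek et al. [11] study stability of locally optimal MPC for feedback-linearizable plants. Examples of discontinuous MPC laws [12] and of nonunique optimal pendulum controls [13] are known. Theorem 1 shows that, in our classes, every nonaffine force produces such an example. It is analogous to the Bunt–Motzkin theorem that closed sets with unique nearest points are convex, and one step of our proof is the proximal version of that argument; compare [14].

### C. Lattice Gaussians

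Lemma 3 uses the smoothing principle of Micciancio and Regev [15]. Lemma 4 is a consequence of the second-order Tweedie formula [17]. Lemma 6 uses an inequality of Regev and Stephens-Davidowitz [16].

## III. Problem Formulation and Assumptions

### A. Preliminaries

We write $|v|_H^2=v^\top Hv$. The following definition is the one used in [1].

**Definition 1 (Contracting Map).** A $C^1$ map $T:\mathbb R^n\to\mathbb R^n$ is *contracting* if there are $\beta<1$, $c\ge1$ and a metric $c^{-1}I\preceq\mathcal M(x)\preceq cI$ with
$$DT(x)^\top\mathcal M(T(x))\,DT(x)\preceq\beta^2\mathcal M(x)\qquad\text{for all }x.$$

This holds if and only if $\sup_x\|DT^k(x)\|$ decays exponentially in $k$. Iteration gives one direction. For the other, take $\mathcal M=\sum_{k\ge0}\beta^{-2k}(DT^k)^\top DT^k$ with $\beta$ close to $1$. In particular, a $C^1$ contraction in any norm is contracting.

We use two characterizations of the joint spectral radius of a finite set of matrices. It is the infimum, over operator norms, of the largest norm in the set [18]. It is also the supremum, over $k$ and over products of length $k$, of the $k$th root of the spectral radius [19].

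### B. System and Cost

The plant is
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad f(x,u)=Ax+B\big(u+\varphi(Cx)\big).\tag{1}$$
Here $x\in\mathbb R^n$, the input $u$ and output $y=Cx$ lie in $\mathbb R^m$, and the force $\varphi:\mathbb R^m\to\mathbb R^m$ is continuous. Predictions use $w_k=0$.

The main examples have $x=(q,p)$, $y=q$, a step $h>0$ and an invertible matrix $D$:
$$q^+=q+hp,\qquad p^+=Dp+h(u+\varphi(q)),\tag{E}$$
$$p^+=Dp+h(u+\varphi(q)),\qquad q^+=q+hp^+.\tag{S}$$
These are the explicit and semi-implicit Euler schemes. The cost of $U=(u_0,\dots,u_{N-1})$ from $x_0=x$ is
$$J(x,U)=\sum_{i=0}^{N-1}\big(|x_i|_Q^2+|u_i|_R^2\big)+V_f(x_N),\qquad Q,R\succ0.$$
We take $V_f(x)=|x|_P^2$ with $P\succ0$ unless stated otherwise. An *MPC feedback* is a map $\pi$ such that $\pi(x)$ is the first block of some minimizer of $J(x,\cdot)$, for every $x$.

The *LQ problem* is the case $\varphi=0$. Its Riccati matrices $P_i\succ0$, with $P_N=P$, give the optimal inputs $u_i=-K_ix_i$, where
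$$K_i=(R+B^\top P_{i+1}B)^{-1}B^\top P_{i+1}A,\qquad F_i:=A-BK_i=(I+BR^{-1}B^\top P_{i+1})^{-1}A.$$

### C. MPPI Control Law

With temperature $\lambda$ and samples $U\sim\mathcal N(0,I_N\otimes\Sigma)$, the infinite-sample law and its closed loop are
$$u^\infty(x)=\frac{\mathbb E[u_0e^{-J(x,U)/\lambda}]}{\mathbb E[e^{-J(x,U)/\lambda}]},\qquad T_\lambda(x)=f(x,u^\infty(x)).\tag{2}$$
This is the infinite-sample law of [1] with nominal sequence zero. If the weights include the usual importance correction, it is the infinite-sample law for every warm start [3], [4].

Equivalently, $u^\infty(x)$ is the mean of $u_0$ under the Gibbs density proportional to $e^{-\tilde J/\lambda}$, where $\tilde J$ is $J$ with $R$ replaced by
$$\tilde R=R+\tfrac\lambda2\Sigma^{-1}.$$
When $\lambda$ varies in Section IV, the ratio $\Sigma/\lambda$, and hence $\tilde R$, is held fixed. In statements about MPPI, the LQ problem uses $\tilde R$, and $F:=F_0$.

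### D. Assumptions

**Assumption 1 (Relative Degree and Horizon).** The matrix $A$ is invertible. For some $1\le r<N$, we have $CA^iB=0$ for $0\le i\le r-2$, and $\Gamma:=CA^{r-1}B$ is invertible.

Scheme (E) has $r=2$ and scheme (S) has $r=1$, both with $\Gamma=h^2I$. Under Assumption 1, each $F_i$ is invertible and each $K_i$ has rank $m$. Also $CF^i=CA^i$ for $i<r$.

**Assumption 2 (Periodic Force).** The force $\varphi$ is $C^1$ and $2\pi\mathbb Z^m$-periodic.

**Assumption 3 (Single Input, Nonresonance).** We have $m=1$, and $C\,p(F)\ne0$ for every nonzero polynomial $p$ with integer coefficients.

**Remark 1 (Nonresonance Is Generic).** Let $m=1$, let Assumption 1 hold, and fix all data except $\tilde R$. Then Assumption 3 fails for at most countably many $\tilde R$.

To see this, write $C(zI-F)^{-1}B=\nu(z)/\det(zI-F)$. The numerator $\nu\neq0$ is unchanged by state feedback. If $C\,p(F)=0$, then $p(z)C(zI-F)^{-1}B$ is a polynomial, so $\det(zI-F)$ divides $p\nu$. This confines $\det F$ to a countable set. But
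$$\det F=\frac{\tilde R\det A}{\tilde R+B^\top P_1B}$$
is a rational function of $\tilde R$. It is nonconstant, since $P_1\succeq Q$ makes it tend to zero with $\tilde R$.

## IV. Main Results

We treat MPC first. We then put MPPI in a normal form, from which both temperature regimes follow.

Throughout, we use the linearizing inputs $v_i=u_i+\varphi(y_i)$, so that $x_{i+1}=Ax_i+Bv_i$. The map $U\mapsto V=(v_i)$ is a triangular shear and preserves Lebesgue measure. By Assumption 1,
$$y_i=CA^ix\quad(i<r),\qquad y_r=CA^{r-1}x_1=CA^rx+\Gamma v_0.\tag{3}$$
More generally, $y_{i+r}=CA^rx_i+\Gamma v_i$. Hence $V\mapsto(y_r,\dots,y_{N+r-1})$ is an affine bijection whose linear part does not depend on $x$.

### A. Rigidity of the Nominal MPC Law

**Lemma 1 (Large Effort Excludes Curvature).** Let Assumption 1 hold. Suppose that, for every $y$ and every $e\ne0$ in $\mathbb R^m$, the number $e^\top Ru_r$ is unbounded above over all initial states and all minimizers with $y_r=y$. Then $\varphi$ is affine. For (S) with $N\ge3$, this holds for any continuous $V_f\ge0$.

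*Proof.* Fix $y$ and $\delta$, and put $d_\pm=\varphi(y\pm\delta)-\varphi(y)$. Take a minimizer with $y_r=y$. Let $\pm\delta V$ be the perturbation that moves $y_r$ by $\pm\delta$ and fixes $y_{r+1},\dots,y_{N+r-1}$. It depends only on $\delta$.

The only force value that changes is $\varphi(y_r)$. So every term of $J$ other than $|u_r|_R^2$ is quadratic along the perturbation, and its second difference depends only on $\delta$. For (S) with $N\ge3$, the terminal state is determined by $y_{N-1},y_N$ and does not move.

The second difference of the remaining term is
$$-2(d_++d_-)^\top Ru_r+|\delta v_r-d_+|_R^2+|\delta v_r+d_-|_R^2.$$
By optimality, the total second difference is nonnegative. Thus $(d_++d_-)^\top Ru_r$ has an upper bound depending only on $y$ and $\delta$. The hypothesis forces $d_++d_-=0$. A continuous map with vanishing second differences is affine. ∎

**Theorem 1 (Rigidity).** Let Assumption 1 hold, and suppose that a continuous MPC feedback exists on $\mathbb R^n$.

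(a) If $\varphi$ is bounded and $\begin{bmatrix}C\\K_r\end{bmatrix}$ has rank $2m$, then $\varphi$ is constant.

(b) If the plant is (S), $N\ge3$, and $V_f\ge0$ is any continuous function, then $\varphi$ is affine.

*Proof.* Let $\pi$ be the continuous feedback. We verify the hypothesis of Lemma 1 for given $y$ and $e\ne0$.

*Part (a).* Let $J_0(x,V)$ be the LQ cost and $V^0(x)$ its minimizer. By the triangle inequality, $|J^{1/2}-J_0^{1/2}|\le c$ for a constant $c$. Any minimizer $V$ of $J$ therefore satisfies
$$\lambda_{\min}(R)|V-V^0|^2\le J_0(x,V)-J_0(x,V^0)\le4c\,J_0(x,V^0)^{1/2}+4c^2.$$
With the invertible matrix $\Pi=F_{r-1}\cdots F_0$, this gives
$$y_r=C\Pi x+O\big(\sqrt{1+|x|}\big),\qquad u_r=-K_r\Pi x+O\big(\sqrt{1+|x|}\big).$$

The rank condition provides $\xi\in\mathbb R^n$ and $E\in\mathbb R^{n\times m}$ with
$$C\Pi\xi=0,\quad K_r\Pi\xi=-e,\quad C\Pi E=I,\quad K_r\Pi E=0.$$
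For $|z|\le t$, start at $x=t\xi+Ez$ and take a minimizer with first input $\pi(x)$. By (3), $y_r$ is a continuous function of $z$, and $y_r=z+O(\sqrt t)$. For large $t$, the map $z\mapsto z-y_r+y$ sends the ball $|z|\le t$ into itself. At a Brouwer fixed point, $y_r=y$ and $u_r=te+O(\sqrt t)$. Let $t\to\infty$. By Lemma 1, $\varphi$ is affine, and it is constant because it is bounded.

*Part (b), Step 1: every state is an optimal successor.* Let $J_j^*$ be the $j$-step value function. For (S), the drift $f(\cdot,0)$ is a homeomorphism, since one recovers $q=q^+-hp^+$ and then $p$.

Fix $\bar x$. For $s\in\mathbb R^m$, define $x(s)$ by $f(x(s),0)=\bar x+Bs$, and put $z(s)=s+\pi(x(s))$. The successor of $x(s)$ is $\bar x+Bz(s)$, and $z(s)$ attains the maximum in
$$\mathcal G(s)=\max_z\big\{2s^\top Rz-|z|_R^2-J^*_{N-1}(\bar x+Bz)\big\}.$$
The function $\mathcal G$ is finite and convex, with subgradient $2Rz(s)$. Testing with unit vectors $z$ shows that it is coercive, so it has a minimizer $s_0$.

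The subgradient inequality gives $a^\top Rz(s_0+ta)\ge0$ for all $a\in\mathbb R^m$ and $t>0$. Since $z$ is continuous, $z(s_0)=0$. Thus $\bar x$ is an optimal successor, and every optimal $(N-1)$-step plan from $\bar x$ is the tail of a minimizer of $J$.

*Part (b), Step 2: the next input is unbounded.* Take $\bar x=(y,p)$. As $p$ varies, $f(\bar x,0)=(y,0)+Bs$ with $s$ ranging over $\mathbb R^m$. So $u_1$ can be any minimizer $u(s)$ in
$$\mathcal V(s)=\min_u\big\{|u|_R^2+J^*_{N-2}\big((y,0)+B(s+u)\big)\big\}.$$
Using $u(s)+e$ as a competitor at $s-e$ gives
$$\mathcal V(s-e)\le\mathcal V(s)+2e^\top Ru(s)+|e|_R^2.$$
If $e^\top Ru(s)$ were bounded above, $\mathcal V(-je)$ would grow at most linearly in $j\in\mathbb N$. But $J^*_{N-2}(x)\ge|x|_Q^2$ and $B$ is injective, so $\mathcal V$ grows at least quadratically. Lemma 1 applies. ∎

**Remark 2 (Uniqueness and Sharpness).** If the optimal first input were unique at every state, it would be continuous, by coercivity and continuity of $J$. So in both settings a nonaffine force produces a state with two different optimal first inputs.

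The condition $N>r$ is needed, since otherwise $J$ is a strictly convex quadratic in $V$. The rank condition cannot simply be dropped either. For $n=m=1$ and $N=2$, a compactly supported force with small $C^2$ norm leaves the cost strongly convex in $x_1$ after $u_1$ is eliminated.

### B. Normal Form of the MPPI Update

Put $d=m(N-r)$ and $Y=(y_r,\dots,y_{N-1})\in\mathbb R^d$. We separate the forces already determined by $x$ from those the controller can influence:
$$g_0(x)=\big(\varphi(CA^ix)\big)_{0\le i<r},\qquad g(Y)=\big(\varphi(y_i)\big)_{r\le i<N}.$$
Let $Lx$ be the LQ-optimal value of $Y$, whose first block is $CF^rx$. Let $W$ have the block rows $-\tilde RK_iF_{i-1}\cdots F_0$ for $r\le i<N$; each has rank $m$. Finally, let $\hat B=B\Gamma^{-1}[I_m\ 0]$.

**Lemma 2 (Normal Form).** Under Assumption 1 there are matrices $H\succ0,G,G_0,W_0,\Xi$, independent of $\lambda$ and $\varphi$, such that the Gibbs density of $Y$ is proportional to
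$$\exp\Big(-\tfrac1\lambda\big[\,|Y-z-Gg(Y)|_H^2-2\mu^\top g(Y)+g(Y)^\top\Xi g(Y)\big]\Big),\tag{4}$$
evaluated at $z(x)=Lx+G_0g_0(x)$ and $\mu(x)=Wx+W_0g_0(x)$. If $\Psi(z,\mu)$ denotes $\mathbb E[Y]-z$ under (4), then
$$T_\lambda(x)=T^{\rm ff}(x)+\hat B\,\Psi(z(x),\mu(x)),\qquad T^{\rm ff}(x):=Fx+\hat BG_0g_0(x).\tag{5}$$

*Proof.* Replace $g_0,g$ by free parameters $a,b$. Then $\tilde J$ is a quadratic form in $(x,V,a,b)$, positive definite in $V$. Change variables from $V$ to $(Y,y_N,\dots,y_{N+r-1})$. The last $r$ blocks enter no force, so integrating them out amounts to minimizing over them, up to a constant factor. Completing the square in $Y$ leaves
$$|Y-Lx-G_0a-Gb|_H^2+\min_V\tilde J.$$
The last term is a quadratic form in $(x,a,b)$. At $a=b=0$, its gradient in $b_i$ is $-2\tilde R$ times the $i$th LQ-optimal input. Its $b$-dependent part thus has the form $-2b^\top(Wx+W_0a)+b^\top\Xi b$. This gives (4). By (3), $x_1=Fx+\hat B(Y-Lx)$, and taking means gives (5). ∎

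The map $T^{\rm ff}$ is the closed loop of the LQ controller that feeds forward the $r$ known forces and ignores all later ones.

**Lemma 3 (Lattice Smoothing).** Let Assumptions 1 and 2 hold. Put $\Lambda=\frac\lambda2H^{-1}$ and $\Delta=Y-z-Gg(Y)$.

(i) For fixed $\lambda$, the function $\Psi$ is smooth and $2\pi\mathbb Z^d$-periodic in $z$. The quantities $\Psi$, $D\Psi$ and $\operatorname{Cov}(Y)$ are bounded uniformly in $(z,\mu)$, and
$$D_z\Psi=\operatorname{Cov}(Y,\Delta)\Lambda^{-1}-I,\qquad D_\mu\Psi=\tfrac2\lambda\operatorname{Cov}(Y,g).\tag{6}$$

(ii) There are $c_1,c_2>0$, independent of $\lambda$ and $\varphi$, such that for $\lambda\ge c_1$,
$$\sup_{z,\mu}\|D\Psi\|\le c_1\big(\|\varphi\|_\infty^2+e^{-c_2\lambda}\big)/\lambda.$$

(iii) Let $m=1$ and fix $\lambda$. As $\mu_i\to+\infty$, the distance from $y_i$ to $\arg\max\varphi$ tends to zero in probability, uniformly in $z$ and the other entries of $\mu$. The same holds for $\arg\min\varphi$ as $\mu_i\to-\infty$. Moreover, $D_\mu\Psi\to0$ uniformly in $z$ as $\min_i|\mu_i|\to\infty$.

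*Proof.* Periodicity follows by translating $Y$, and (6) by differentiating (4).

*Conditioning on the phase.* Condition on $\theta=Y\bmod2\pi$. This freezes $g$. Then $\Delta$ has weights $\exp(-\frac12\Delta^\top\Lambda^{-1}\Delta)$ on the coset $\psi+2\pi\mathbb Z^d$, where $\psi=\theta-z-Gg(\theta)$. This conditional law does not involve $\mu$. By Poisson summation, its total weight is a constant multiple of
$$\vartheta(\psi)=\sum_{k\in\mathbb Z^d}e^{-k^\top\Lambda k/2}\,e^{\mathrm ik^\top\psi}>0.$$
Differentiating in $\psi$ gives
$$\mathbb E[\Delta\mid\theta]=-\Lambda\frac{\nabla\vartheta}{\vartheta},\qquad\mathbb E[\Delta\Delta^\top\mid\theta]=\Lambda+\Lambda\frac{\nabla^2\vartheta}{\vartheta}\Lambda.\tag{7}$$
Both expressions are continuous and periodic in $\psi$, hence bounded. Since $Y-z=\Delta+Gg$, part (i) follows.

*Part (ii).* For large $\lambda$, the function $\vartheta-1$ and its first two derivatives are exponentially small, uniformly in $\psi$. Put $\gamma=\|\varphi\|_\infty$. Since $g$ depends only on $\theta$, (7) gives
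$$\operatorname{Cov}(\Delta)=\Lambda+O(e^{-c_2\lambda}),\quad\operatorname{Cov}(g,\Delta)=O(\gamma e^{-c_2\lambda}),\quad\operatorname{Cov}(g)=O(\gamma^2).$$
Insert these into (6), and use $\gamma e^{-c_2\lambda}\le\gamma^2+e^{-c_2\lambda}$.

*Part (iii).* The density of $\theta$ is proportional to $\prod_ie^{2\mu_i\varphi(\theta_i)/\lambda}$ times the factor $\vartheta(\psi)e^{-g^\top\Xi g/\lambda}$. That factor lies between positive constants independent of $(z,\mu)$. So the law of $\theta_i$ is bounded by a constant times the probability law proportional to $e^{2\mu_i\varphi/\lambda}$, which concentrates as claimed. Hence $\operatorname{Cov}(g)\to0$ as $\min_i|\mu_i|\to\infty$. Apply Cauchy–Schwarz in (6). ∎

### C. Contraction at High Temperature

**Theorem 2 (Global Contraction).** Under Assumptions 1 and 2 there is $c_3$, independent of $\lambda$ and $\varphi$, such that for $\lambda\ge c_1$,
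$$\sup_{x\in\mathbb R^n}\|DT_\lambda(x)-DT^{\rm ff}(x)\|\le c_3\,(1+\|D\varphi\|_\infty)\,\frac{\|\varphi\|_\infty^2+e^{-c_2\lambda}}{\lambda}.\tag{8}$$
Suppose that $T^{\rm ff}$ has Lipschitz constant $\beta<1$ in a norm $\|\cdot\|_*$. Then there is $\lambda_+<\infty$ such that the following hold for all $\lambda\ge\lambda_+$, with $\tilde\beta=(1+\beta)/2$.

(i) The map $T_\lambda$ is a $\tilde\beta$-contraction in $\|\cdot\|_*$. Its unique fixed point $x_\lambda$ is $0$ if $\varphi$ is odd.

(ii) If the plant receives $u^\infty(x_k)+d_k$, with arbitrary errors $d_k$, then for all $x_0$ and $k$,
$$\|x_k-x_\lambda\|_*\le\tilde\beta^k\|x_0-x_\lambda\|_*+\sum_{j<k}\tilde\beta^{k-1-j}\|Bd_j+w_j\|_*.$$

*Proof.* Differentiate (5) and apply Lemma 3(ii) to obtain (8). Choose $\lambda_+$ so that the difference of Jacobians has $\|\cdot\|_*$-operator norm at most $(1-\beta)/2$. Banach's theorem gives $x_\lambda$, and iteration gives (ii). If $\varphi$ is odd, then $J(0,-U)=J(0,U)$, so $u^\infty(0)=0$ and $T_\lambda(0)=0$. ∎

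By (5), the hypothesis on $T^{\rm ff}$ holds whenever $F$ is Schur and $\|D\varphi\|_\infty$ is small enough. Section VI verifies it for the pendulum of [1] at full gravity.

### D. Expansion at Low Temperature

From now on $m=1$. Write $\bar y(x)$ and $\operatorname{Var}_x(y_r)$ for the Gibbs mean and variance of $y_r$ at the state $x$.

**Lemma 4 (Jacobian Determinant).** Under Assumptions 1 and 2,
$$\det DT_\lambda(x)=\det\big(A+B\varphi'(Cx)C\big)\,\frac{2\tilde R\operatorname{Var}_x(y_r)}{\lambda\Gamma^2}.$$

*Proof.* Integrate out $u_1,\dots,u_{N-1}$. This gives $u^\infty(x)=\bar u(f(x,0))$, where $\bar u(\xi)$ is the mean of a density proportional to $e^{-\tilde Ru^2/\lambda}Z(\xi+Bu)$ for a fixed positive function $Z$. The map $\bar u$ is $C^1$ by dominated convergence, since $\varphi'$ is bounded.

By translation, $t+\bar u(\xi+Bt)$ is the mean of the density proportional to $e^{-\tilde R(u-t)^2/\lambda}Z(\xi+Bu)$. Differentiating at $t=0$ gives
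$$1+D\bar u\,B=2\tilde R\operatorname{Var}(u_0)/\lambda.$$
Now use $DT_\lambda=(I+B\,D\bar u)\,\partial_xf$, the identity $\det(I+B\,D\bar u)=1+D\bar u\,B$, and (3). ∎

**Lemma 5 (Orbits with Prescribed Phases).** Let Assumptions 1–3 hold, and fix $\lambda>0$ and $k\ge1$. There are signs $\varsigma_0,\dots,\varsigma_{k-1}$ with the following property. For every $\alpha\in\mathbb R^k$, some sequence of orbits $x_j=T_\lambda^j(x_0)$ satisfies
$$\varsigma_j\,\mu_r(x_j)\to+\infty,\qquad\bar y(x_j)\to\alpha_j\pmod{2\pi},\qquad0\le j<k.$$
For $k=1$, nonresonance is not needed.

*Proof.* *Step 1: a generic direction.* Choose $\xi$ so that the numbers $CF^{r+j}\xi$, $0\le j<k$, are rationally independent and every entry of every $WF^j\xi$ is nonzero. By Assumption 3, this excludes only countably many hyperplanes. For $k=1$ it suffices that $CF^r\ne0$. Let $\varsigma_j$ be the sign of the first entry of $WF^j\xi$.

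Let $\zeta(x)=(Cx,\dots,CA^{r-1}x,Lx)\in\mathbb R^N$, indexed from $0$, so that $\zeta_r(x)=CF^rx$. By (5) and Lemma 3,
$$T_\lambda(x)=Fx+\Theta(\zeta(x),Wx).$$
Here $\Theta(\zeta,\omega)$ is bounded, $C^1$ with bounded derivative, and $2\pi\mathbb Z^N$-periodic in $\zeta$. Moreover, $D_\omega\Theta\to0$ uniformly as $\min_i|\omega_i|\to\infty$.

*Step 2: treating the phases as free variables.* For $\sigma=(\sigma_0,\dots,\sigma_{k-1})\in\mathbb R^{Nk}$ and $t>0$, define
$$e_0=0,\qquad e_{j+1}=Fe_j+\Theta\big(\sigma_j+\zeta(e_j),\ tWF^j\xi+We_j\big).$$
By induction, $e_j(\sigma,t)$ is bounded, periodic in $\sigma$, and Lipschitz in $\sigma$ uniformly in $t$. Also $\sup_\sigma|\partial_te_j|\to0$ as $t\to\infty$.

Put $\Omega=(\zeta(F^j\xi))_{j<k}$. The orbit of $t\xi$ is $x_j=tF^j\xi+e_j(t\Omega,t)$. Since $\bar y(x_j)=CA^{r-1}x_{j+1}$,
$$\bar y(x_j)=\chi_j(t\Omega,t),\qquad\chi_j(\sigma,t):=\sigma_{j,r}+CA^{r-1}e_{j+1}(\sigma,t).$$

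*Step 3: hitting the target.* Let $\mathcal S$ be the smallest rational subspace containing $\Omega$. Its image under $\sigma\mapsto(\sigma_{j,r})_{j<k}$ is a rational subspace containing a vector with rationally independent entries, so it is $\mathbb R^k$. On $\mathcal S$, the map $\chi(\cdot,t)$ is therefore a linear surjection plus a bounded continuous map. Composing with a right inverse of the linear part and applying Brouwer's theorem gives $\sigma(t)\in\mathcal S$ with $\chi(\sigma(t),t)=\alpha$.

*Step 4: realizing the phases.* By Kronecker's theorem, $\{t\Omega:t\ge0\}$ is dense in the torus $\mathcal S/(\mathcal S\cap2\pi\mathbb Z^{Nk})$. Given $\eta>0$, some segment $0\le t\le\ell$ is $\eta$-dense, and so is each of its translates. Choose $t'\in[t,t+\ell]$ with $t'\Omega$ within $\eta$ of $\sigma(t)$ on this torus. By Step 2,
$$\chi(t'\Omega,t')=\alpha+O(\eta)+o(1)\pmod{2\pi}\qquad(t\to\infty).$$
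Along the orbit of $t'\xi$ we also have $\mu(x_j)=t'WF^j\xi+O(1)$. Take $\eta\to0$, with $t$ sufficiently large for each $\eta$. ∎

**Theorem 3 (No Contraction Metric).** Let Assumptions 1–3 hold with $\varphi$ nonconstant and
$$\kappa:=\min_y|\det(A+B\varphi'(y)C)|>0.$$
Choose $\delta>0$ such that some point of $\mathbb R$ has distance at least $\delta$ from $\arg\max\varphi$, and some point has distance at least $\delta$ from $\arg\min\varphi$. Then for all $\lambda>0$ and $k\ge1$,
$$\sup_x|\det DT_\lambda^k(x)|\ge\Big(\frac{\lambda_-}{\lambda}\Big)^k,\qquad\lambda_-:=\frac{2\kappa\tilde R\delta^2}{\Gamma^2}.\tag{9}$$
Hence $T_\lambda$ is not contracting for $\lambda<\lambda_-$. Without nonresonance, (9) still holds for $k=1$, so for $\lambda<\lambda_-$ the map is not a contraction in any norm.

*Proof.* In Lemma 5, choose $\alpha_j$ at distance at least $\delta$ from $\arg\max(\varsigma_j\varphi)$. By Lemma 3(iii), the Gibbs law of $y_r$ at $x_j$ concentrates on that periodic set, while its mean tends to $\alpha_j$ modulo $2\pi$. Thus $\liminf\operatorname{Var}_{x_j}(y_r)\ge\delta^2$ for each $j$. Lemma 4 and the chain rule give (9). ∎

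For $\varphi=\varepsilon\sin$ one can take $\delta=\pi$. Then $\lambda_-$ has a positive limit as $\varepsilon\to0$.

### E. The Critical Temperature

Let $N=r+1$, so that $d=1$ and $L=CF^r$, and put $\tau^2=\lambda/(2H)$. Let $\mathbb E_\psi$ refer to the law on $\psi+2\pi\mathbb Z$ with weights $e^{-\Delta^2/(2\tau^2)}$. Define
$$s_-(\tau)=\mathbb E_0[\Delta^2]/\tau^2,\qquad s_+(\tau)=\mathbb E_\pi[\Delta^2]/\tau^2.$$
Both of these laws have mean zero.

**Lemma 6 (Extreme Variances).** For every $\psi$,
$$\tau^2s_-\le\operatorname{Var}_\psi(\Delta)\le\mathbb E_\psi[\Delta^2]\le\tau^2s_+.$$
As $\tau$ increases to infinity, $s_-$ increases strictly to $1$ and $s_+$ decreases strictly to $1$.

*Proof.* *Lower bound.* By (7), $\operatorname{Var}_\psi(\Delta)=\tau^2+\tau^4(\log\vartheta)''(\psi)$. The main inequality of [16] states that
$$\vartheta(\psi)^2\vartheta(t)^2\le\vartheta(0)^2\,\vartheta(\psi+t)\,\vartheta(\psi-t)\qquad\text{for all }\psi,t.$$
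Taking logarithms and letting $t\to0$ gives $(\log\vartheta)''(\psi)\ge(\log\vartheta)''(0)$.

*Upper bound.* Put $b=e^{-\tau^2/2}$ and $a_j=b^{2j-1}$. Jacobi's triple product is
$$\vartheta(\psi)=\prod_{j\ge1}(1-b^{2j})(1+2a_j\cos\psi+a_j^2).$$
Since $\vartheta''=-b\,\partial_b\vartheta$,
$$\frac{\vartheta''}{\vartheta}=\text{const}+\sum_{j\ge1}(2j-1)\Big(\frac{1-a_j^2}{1+2a_j\cos\psi+a_j^2}-1\Big).$$
This is largest at $\psi=\pi$, and (7) gives the upper bound.

*Monotonicity.* Computing $(\log\vartheta)''(\pi)$ from the product yields
$$s_+(\tau)=1+\sum_{j\ge1}\frac{\tau^2}{2\sinh^2((2j-1)\tau^2/4)},$$
which decreases strictly to $1$.

Next, $s_-=2a\,\mathbb E[j^2]$, where $a=2\pi^2/\tau^2$ and $j\in\mathbb Z$ has weights $e^{-aj^2}$. For $a\ge\pi$ we have $\mathbb E[j^2]<0.1$, so $\operatorname{Var}(j^2)\ge0.9\,\mathbb E[j^2]$. Hence $\partial_as_-=2\mathbb E[j^2]-2a\operatorname{Var}(j^2)<0$ in this range, and $s_-\to0$ as $a\to\infty$. Finally, (7) at $\psi=0$ reads $s_-(\tau)+s_-(2\pi/\tau)=1$. This covers $a\le\pi$ and gives the limit $1$. ∎

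Define $F(s)=F+(s-1)\hat BL$. Let $\varrho(\lambda)$ be the joint spectral radius of $\{F(s_-),F(s_+)\}$, and put
$$\lambda_c=\inf\{\lambda>0:\varrho(\lambda)\le1\}.$$
This number depends only on the LQ data. For $n=1$ it is determined by $|F|\,s_+(\tau)=1$.

**Theorem 4 (Sharp Transition for Weak Forces).** Let Assumptions 1 and 3 hold, with $N=r+1$ and $F$ Schur. Let $\varphi=\varepsilon\varphi_1$, where $\varphi_1$ satisfies Assumption 2 and has exactly one maximizer and one minimizer per period. Then $0<\lambda_c<\infty$. For every $\lambda\ne\lambda_c$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$,
$$T_\lambda\text{ is contracting}\iff\lambda>\lambda_c.$$

*Proof.* *Step 1: $\lambda_c$ is positive and finite.* As $\lambda\to\infty$, both matrices tend to the Schur matrix $F$, so $\lambda_c<\infty$. Since $LF^{-1}\hat B=1$, we have $\det F(s)=s\det F$. Together with $s_+\ge\pi^2/\tau^2$, this gives $\lambda_c>0$.

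*Step 2: $\varrho(\lambda)<1$ for $\lambda>\lambda_c$.* This is a strict monotonicity statement in the spirit of [20], and we prove it directly. Choose $\lambda'<\lambda$ with $\varrho(\lambda')\le1$. Let $I$ and $I'$ be the intervals $[s_-,s_+]$ at $\lambda$ and $\lambda'$. By Lemma 6, $1\in I\subset\operatorname{int}I'$. Put $\omega=\operatorname{dist}(I,\partial I')/|I'|>0$.

Reducing $z^k$ modulo the characteristic polynomial gives $F^k=\sum_{i<n}c_{k,i}F^i$, with $c_{k,i}\to0$ as $k\to\infty$. Fix $k$ with $\sum_i2^i|c_{k,i}|\le\frac12$. For $\eta\in(0,1)$, choose an operator norm with $\|F(s)\|\le1+\eta$ on $I'$. Then $\|F^k\|\le\frac12$.

For a unit vector $x$ and a unit dual vector $p$, consider
$$(1+\eta)^k-p^\top F(s_k)\cdots F(s_1)x.$$
This function is nonnegative on $(I')^k$, affine in each $s_i$, and at least $\frac12$ at $(1,\dots,1)$. A nonnegative affine function on $I'$ is, everywhere on $I$, at least $\omega$ times its maximum. Changing one variable at a time, our function is at least $\omega^k/2$ on $I^k$.

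So every product of length $k$ from $I$ has norm at most $(1+\eta)^k-\omega^k/2$. This is less than $1$ for small $\eta$, because $k$ and $\omega$ do not depend on $\eta$.

*Step 3: the Jacobians.* Fix $\lambda$. By (5) and (6), uniformly in $x$,
$$DT_\lambda(x)=F(s(x))+O(\varepsilon),\qquad s(x):=\operatorname{Var}_x(\Delta)/\tau^2.\tag{10}$$
Conditioning on the phase and applying Lemma 6 gives $s(x)\in[s_-,s_+]$. If $\lambda>\lambda_c$, Step 2 provides a norm in which all these $F(s)$ are uniform contractions. By (10), $T_\lambda$ is a contraction in that norm for small $\varepsilon$.

*Step 4: realizing an expanding product.* If $\lambda<\lambda_c$, then $\varrho(\lambda)>1$. Some finite product $\Pi$ of $F(s_-)$ and $F(s_+)$ therefore has spectral radius greater than $1$.

Along the orbits of Lemma 5, the phase at step $j$ concentrates at the unique maximizer $y_j^*$ of $\varsigma_j\varphi$ modulo $2\pi$. Pass to a subsequence on which $y_j^*-z(x_j)-G\varphi(y_j^*)$ converges modulo $2\pi$, with limit $\psi_j$. By (7),
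$$s(x_j)\to\operatorname{Var}_{\psi_j}(\Delta)/\tau^2,\qquad y_j^*-\alpha_j\equiv\psi_j-\mathbb E_{\psi_j}[\Delta]\pmod{2\pi}.$$
The map $\psi\mapsto\psi-\mathbb E_\psi[\Delta]$ has derivative $\operatorname{Var}_\psi(\Delta)/\tau^2>0$. It is thus a homeomorphism of the circle, and it fixes $0$ and $\pi$. So the target $\alpha_j=y_j^*$ gives $s(x_j)\to s_-$, and the target $\alpha_j=y_j^*+\pi$ gives $s(x_j)\to s_+$.

We can therefore follow the word defining $\Pi$ for any number of repetitions. By (10), the Jacobian over each repetition is within $O(\varepsilon)$ of $\Pi$, with a constant independent of their number.

Split $\mathbb R^n$ into the spectral subspaces of $\Pi$ for moduli greater than $1$ and at most $1$. In adapted norms, all matrices near $\Pi$ preserve the cone where the first component dominates, and expand that component by a fixed factor greater than $1$. For small $\varepsilon$, the quantity $\sup_x\|DT_\lambda^k(x)\|$ is thus unbounded in $k$. ∎

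## V. Discussion

The table summarizes the results for a nonconstant periodic force.

| Controller | Global behavior | Main additional hypothesis |
|---|---|---|
| MPC | No continuous feedback | Rank condition, or (S) with $N\ge3$ |
| MPPI, $\lambda<\lambda_-$ | No contraction metric | One input, nonresonance, $\kappa>0$ |
| MPPI, $\lambda\ge\lambda_+$ | Contraction in a norm | $T^{\rm ff}$ contracts in that norm |

One mechanism explains all three rows. When the planned effort is large, the planner prefers positions at which the force helps most, and it must choose between periods. MPC jumps from one period to the next. Cold MPPI replaces each jump by a steep ramp. Hot MPPI spreads over many periods, and the steps disappear.

The results have three main limitations.

- They concern the unconstrained infinite-sample law (2). They do not cover saturation or an uncorrected warm start. Sampling error enters only as the input $d_k$ in Theorem 2.
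- The obstructions are constructed at large states. They do not exclude contraction on a bounded operating region.
- The threshold is sharp only in the setting of Theorem 4. For longer horizons, we do not prove that the contracting temperatures form an interval.

## VI. Worked Example: The Pendulum of [1]

The pendulum in [1] is (E) with $h=0.1$, $D=0.6$ and $\varphi(q)=-9.81\sin q$. Its cost has $Q=\operatorname{diag}(50,20)$, $R=10^{-3}$ and $N=4$. The terminal matrix solves the algebraic Riccati equation of the linearization:
$$P\approx\begin{bmatrix}392.4&34.27\\34.27&23.48\end{bmatrix}.$$

### A. Nominal MPC

The velocity entry of $K_i$ is a positive multiple of $h(P_{i+1})_{12}+0.6(P_{i+1})_{22}$. Positivity of the off-diagonal entry passes from $P_{i+1}$ to $\hat P=(P_{i+1}^{-1}+BB^\top/R)^{-1}$, and then to $(P_i)_{12}=h\hat P_{11}+0.6\hat P_{12}$. Since $P_{12}>0$, the rank condition holds for every $N\ge3$.

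By Theorem 1(a), this pendulum has no continuous MPC feedback. The global contraction hypothesis of [1] (its Assumption 2) therefore fails. By Remark 2, its uniqueness hypothesis (Assumption 7) fails on every sufficiently large ball. This does not contradict the simulations in [1], which stay in a bounded region.

### B. The Published Tuning

Here $\kappa=0.5019$, $\delta=\pi$ and $\Gamma=0.01$, and
$$\frac{\lambda_-}{\lambda}=\frac{\kappa\pi^2}{\Gamma^2}\Big(\frac{2R}{\lambda}+\frac1\Sigma\Big).$$
At $(\lambda,\Sigma)=(1,400)$ this exceeds $222$, so the loop (2) is not a contraction in any norm. With $\Sigma=400$ fixed, it exceeds $123$ for every $\lambda$. By Remark 1 and Theorem 3, no contraction metric then exists at any temperature outside a countable set.

### C. Raising Temperature and Covariance Together

Along $\Sigma=400\lambda$ we have $\tilde R=2.25\times10^{-3}$. In the coordinates $(q_0,q_1)=(q,q+hp)$, three Riccati steps give $T^{\rm ff}(q_0,q_1)=(q_1,q_2)$ with
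$$q_2\approx0.861\,q_1-0.0057\,q_0-0.0009\sin q_0+0.0007\sin q_1.$$
Thus $|\partial q_2/\partial q_1|\le0.87$ and $|\partial q_2/\partial q_0|\le0.01$. The map $T^{\rm ff}$ is a $0.89$-contraction in the norm $\max\{|q_0|/2,|q_1|\}$.

By Theorem 2, the loop (2) is globally contracting for all large $\lambda$, and its equilibrium is exactly the origin. With i.i.d. Gaussian process noise,
$$\mathbb E\|x_k\|_*\le0.945^k\|x_0\|_*+\frac{\mathbb E\|w_0\|_*}{0.055}\qquad\text{for all }x_0\text{ and }k.$$
This bound needs no localization and has no temperature-bias term.

## VII. Conclusion

For the plants of Theorem 1, a globally continuous quadratic-cost MPC law exists only when the plant is affine. There is then no global contraction for nonlinear MPPI to inherit from MPC. With a periodic force, infinite-sample MPPI can still be globally contracting, because at high temperature it follows a feedforward LQ controller. In the single-input nonresonant setting of Theorem 3, it loses this property at a positive temperature however weak the force is, and Theorem 4 identifies that temperature for weak single-peaked forces and the shortest nontrivial horizon.
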